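# Limits of DART: Tight Flatness Bounds for Repeated Averaging of Brownian Branches in a Convex Basin

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight averaging is widely used to move a network to a flatter part of its loss basin. Diversify-Aggregate-Repeat Training (DART) averages $m$ branches repeatedly, and was observed to find flatter solutions than averaging along one trajectory. In this work, we determine how large this gain can be in an idealized model. The basin is a convex body in $\mathbb R^d$, the branches are independent reflected Brownian motions, the schedule is fixed in advance, and flatness is the distance to the boundary. In the worst case over basins and starting points, the expected fraction of the optimal flatness attained by the best schedule is of order

$$\min\Big\{1,\ \frac md,\ \sqrt{\frac{\log(2+m/\sqrt d)}{d}}\Big\}.$$

Thus the gain is linear up to $\sqrt d$ branches, and a constant fraction of the optimum requires exponentially many. We also obtain the tight order for basins with $N\ge2d$ facets. Without the Repeat step, the worst-case fraction is of order $1/d$ for any number of branches. Finally, we show that the limit comes from independence: given enough rounds, two branches driven by opposite noise come arbitrarily close to the optimal flatness.

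## 1. Introduction

The generalization of Deep Networks is often linked to the flatness of the solution found by training. A common measure is the largest loss in a ball around the weights. Sharpness-Aware Minimization (SAM) [6] targets this quantity directly, and Cha et al. [4] use it to bound the error on unseen domains. Weight averaging is a cheaper strategy, since it never searches for a bad perturbation.

Jain et al. [11] propose DART, in which several branches explore a common basin, are averaged, and restart from their average. They report that DART has better worst-case flatness than a moving average of one run, and that it helps even when all branches use the same augmentation. They also find that accuracy grows with the number of branches. The gain on top of SAM is small, and they suggest that the two methods have overlapping effects.

These observations raise the question of how far DART can be pushed. Could more branches, more rounds or a better schedule take it to the flattest point of the basin?

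In this work, we answer this question up to universal constants for a convex basin explored by isotropic noise (Table 1). Our results concern flatness in this model. They make no claim about test accuracy, or about the patch model that [11] uses to study memorization. Our key contributions are:

- We construct a basin on which **no predetermined schedule** beats the rate in the abstract, however long it runs and whichever fixed average of checkpoints it returns.
- We show that equally spaced aggregations attain this rate on **every** convex basin. Both bounds extend to basins with a given number of facets.
- We show that the Repeat step can improve flatness by a factor of order $d$, and that this can require a number of rounds quadratic in the aspect ratio of the basin.
- We show that two branches with opposite noise satisfy the guarantee that we prove for any number of independent branches.

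**Table 1.** Worst-case expected fraction of the optimal flatness in our model, with unlimited training time.

| Method | Fraction |
|---|---|
| Averaging along one trajectory | $\Theta(1/d)$ |
| One final average of any number of branches | $\Theta(1/d)$ |
| DART with $m\le\sqrt d$ | $\Theta(m/d)$ |
| DART with $\sqrt d\le m\le e^d$ | $\Theta\big(\sqrt{\log(2+m/\sqrt d)/d}\big)$ |
| DART with two mirrored branches | arbitrarily close to $1$ |

## 2. Background: Basins and Flatness

Models that share the early part of their training are often joined by segments of low loss [7]. Jain et al. [11] call a set of mutually connected solutions a basin. We idealize a *basin* as a compact convex set $\mathcal K\subset\mathbb R^d$ with nonempty interior. For instance, if the model is affine in its weights, zero hinge loss on $N$ examples defines an intersection of $N$ half-spaces.

The *flatness* of $\theta\in\mathcal K$ is

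$$\rho(\theta)=\operatorname{dist}(\theta,\partial\mathcal K).$$

This is a concave function on $\mathcal K$. If $\mathcal K$ is a sublevel set of the loss, $\rho(\theta)$ is the largest radius at which the SAM objective stays within that level. We write $r=\max\rho$ for the optimal flatness, $D$ for the diameter, and $\kappa=D/r$ for the aspect ratio.

## 3. Related Works

### 3.1 Averaging weights without restarting

Stochastic Weight Averaging (SWA) [10] averages one trajectory, and Model Soups [15] average several runs at the end. Izmailov et al. [10] explain the benefit as a move from the periphery of a low-loss set to its interior. Bayes Point Machines [9] use the same idea to estimate the centroid of the set of consistent classifiers. It is classical that a centroid can have flatness of order $r/d$, as in a flat cone. Our focus is on how restarting from the average overcomes this loss.

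### 3.2 Averaging weights of interacting models

The closest work is that of Gu et al. [8], who derive a limiting diffusion for Local SGD near a smooth manifold of minimizers. They show that local steps strengthen a regularizing drift while leaving the diffusion term unchanged. The same mechanism underlies our term $m/d$. Baldassi et al. [1] couple replicas in order to favor regions of high local entropy. These works identify a bias toward flat regions. We compare the outcome with the flattest point of the basin, and prove a matching limit over all predetermined schedules. We are not aware of earlier bounds of either kind for repeated averaging.

### 3.3 Smoothing by noise

Random perturbations smooth an objective [5], and this has been used to explain iterate averaging [12] and to target flat minima [2]. Our positive result can be read in this way. Our hard basin uses the entropic force in a slowly varying channel, an idea from the physics of diffusion [16]. Mirrored branches are an instance of antithetic sampling.

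## 4. Proposed Model: DART in a Convex Basin

We use the following theorem of Tanaka [14]. Given a basin $\mathcal K$, a point $\theta\in\mathcal K$ and a standard Brownian motion $B$, there is a unique continuous adapted solution of

$$X_t=\theta+B_t-\int_0^t\nu_u\,dL_u,\qquad X_t\in\mathcal K. \tag{1}$$

Here the total *push* $L$ is continuous and nondecreasing, with $L_0=0$. For $dL$-almost every $u$, the vector $\nu_u$ is an outward unit normal at $X_u$, so that $\langle\nu_u,X_u-v\rangle\ge0$ for all $v\in\mathcal K$. This is the small-step limit of adding Gaussian noise and projecting back to the basin [3].

We model DART in four steps.

1. **Reach the basin.** Common training provides a starting point $\theta_0\in\mathcal K$.
2. **Diversify.** The branches $X^1,\dots,X^m$ follow Eq. 1 with independent Brownian motions.
3. **Aggregate.** At each time in a *schedule*, all branches are replaced by their mean.
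4. **Repeat.** The branches continue from that mean. The interval between consecutive aggregations is a *round*.

A schedule is any deterministic, locally finite set of times. A learning rate shared by the branches only changes the clock, so it is absorbed into the schedule.

An *output* is $\hat\theta=\int X^j_t\,\mu(dj,dt)$, where $\mu$ is any deterministic probability measure on branches and times. This includes the last model, SWA, exponential moving averages and soups with fixed coefficients. The schedule and $\mu$ may depend on $\mathcal K$ and $\theta_0$, but not on the realized noise. In particular, selecting checkpoints by validation is not covered.

## 5. Theoretical Results

**Notation.** Let $m\ge1$, $d\ge3$ and $2d\le N\le\infty$. We consider polytopes with at most $N$ facets, where $N=\infty$ allows every basin. Define

$$w=\sqrt{\min\{d,\log N\}},\qquad \Phi=\min\Big\{1,\ \frac md,\ \frac{\sqrt{\log(2+mw/d)}}{w}\Big\}.$$

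The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, are universal. We write $\theta_i$ for the model after the $i$-th aggregation. All proofs are presented in Appendix A.

**Proposition 1.** *Consider any basin with at most $N$ facets and any starting point. Put $A=\sqrt2\,w+\sqrt{2\log(2m)}$, and aggregate with the period $\tau$ given by*

$$\sqrt\tau=r\min\Big\{\frac m{8d},\frac1{2A}\Big\}.$$

*Then, for every integer $R\ge mD^2/(2d\tau)$,*

$$\mathbb E\,\rho\Big(\frac1R\sum_{i=0}^{R-1}\theta_i\Big)\ \ge\ \frac1R\sum_{i=0}^{R-1}\mathbb E\rho(\theta_i)\ \ge\ c\,\Phi\,r .$$

Branches that use different augmentations may have different basins. The guarantee extends to this case.

**Corollary 1.1.** *Split the branches equally among $J$ basins whose intersection is $\mathcal K$. Each branch starts a round by projecting onto its own basin, and then reflects in that basin. Set $\rho=0$ outside $\mathcal K$. If the period in Proposition 1 is divided by $J^2$, and $R\ge mD^2/(2d\tau)$ for the new period $\tau$, then $\frac1R\sum_{i<R}\mathbb E\rho(\theta_i)\ge c\Phi r/J$.*

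Our main result is that Proposition 1 cannot be improved.

**Proposition 2.** *For all $m,d,N$ as above, there are a polytope with at most $N$ facets and $\kappa\le(md)^C$, and a starting point on its boundary, such that every schedule and every output satisfy*

$$\mathbb E\rho(\hat\theta)\le C\,\Phi\,r .$$

**Proposition 3.** *Let $d\ge102$ and $0<\epsilon\le d^{-C}$. There are a polytope with $2d$ facets and $\kappa\asymp1/\epsilon$, and a starting point, with the following property. For every $m$, every schedule with at most $R$ aggregations, and every output,*

$$\mathbb E\rho(\hat\theta)\le C\Big(\frac1d+\frac{dR}{\kappa^2}\Big)r .$$

**Proposition 4.** *Replace the independent branches by two mirrored branches, driven by $B$ and $-B$. For every $m\ge1$, the conclusion of Proposition 1 holds with the same $\tau$, $R$ and $\Phi$. Moreover, for every $\eta\in(0,1/2)$ there are $\tau$ and $R$, depending only on $\eta,d,r,D$, for which its lower bound can be replaced by $(1-2\eta)r$.*

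## 6. Analysis on the Theoretical Results

### 6.1 Effect of the Number of Branches

Propositions 1 and 2 together give

$$\inf_{\mathcal K,\theta_0}\ \sup_{\text{schedule, output}}\ \frac{\mathbb E\rho(\hat\theta)}{r}\ \asymp\ \Phi .$$

The gain is linear in $m$ until $m\approx d/w$. It then grows only as the square root of a logarithm. For general basins, the change occurs at $m\approx\sqrt d$, and a constant fraction of the optimum requires $e^{\Omega(d)}$ branches. If $N$ is polynomial in $d$, the change occurs at $m\approx d/\sqrt{\log d}$, and $d^{1+\Omega(1)}$ branches are necessary and sufficient for a constant fraction.

### 6.2 Why No Schedule Does Better

The hard basin is a long channel. Along the channel, one thin direction widens and $d-2$ thick directions narrow slightly. Collisions with the thin walls move the model toward flat solutions, and collisions with the thick walls move it back.

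The mean of the branches keeps a $1/m$ share of the noise variance. Under any schedule, the thick walls therefore push at a long-run rate of order at least $d/m$. Thin walls at distance $b$ push at a rate of order at most $1/b$. This gives the limit $m/d$.

The second limit comes from the length of a round. In rounds shorter than about $1/w^2$, a branch rarely moves much more than $1/w$ in the thin direction. In longer rounds, each branch hits the thick walls so often that their push dominates. Mixing the two kinds of rounds does not help.

### 6.3 Impact of Intermediate Aggregations

Proposition 1 with $m=1$ shows that SWA always attains $\Omega(r/d)$. Proposition 3 with $R=0$ gives a basin on which neither SWA nor a soup of any size does better. On this basin, DART with $m=d^2$ attains $\Omega(r)$. The Repeat step therefore gains a factor of order $d$, which is the largest possible.

With $m=d$, it attains $\Omega(r/\sqrt{\log d})$ in $O(\kappa^2\log d)$ rounds. By Proposition 3, the quadratic dependence on $\kappa$ is necessary.

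### 6.4 Role of Independent Noise

Jain et al. [11] attribute part of the benefit of DART to independent noise across branches. In our model, independence is also what limits the benefit. Mirroring cancels the noise of the mean, while each branch still feels the walls. It saves branches, but our bound on the number of rounds stays the same, and is exponential in $d$ for near-optimal flatness on general basins.

## 7. Conclusion

We determined, up to constants, the worst-case flatness that repeated averaging attains when independent Brownian branches explore a convex basin. Repeating the aggregation can improve greatly on SWA and soups. However, the gain saturates, and no predetermined schedule improves on equal spacing by more than a constant in the worst case. Extending these bounds to the state-dependent, anisotropic noise of SGD remains open.

## References

[1] C. Baldassi, C. Borgs, J. Chayes, A. Ingrosso, C. Lucibello, L. Saglietti, R. Zecchina. Unreasonable effectiveness of learning neural networks. PNAS, 2016.

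[2] S. Bruno, Y. Hwang, J. An, S. Sabanis, D.-Y. Lim. Flatness-aware stochastic gradient Langevin dynamics. arXiv:2510.02174.

[3] S. Bubeck, R. Eldan, J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. Discrete Comput. Geom., 2018.

[4] J. Cha et al. SWAD: Domain generalization by seeking flat minima. NeurIPS, 2021.

[5] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.

[6] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[7] J. Frankle, G. K. Dziugaite, D. Roy, M. Carbin. Linear mode connectivity and the lottery ticket hypothesis. ICML, 2020.

[8] X. Gu, K. Lyu, L. Huang, S. Arora. Why (and when) does Local SGD generalize better than SGD? ICLR, 2023.

[9] R. Herbrich, T. Graepel, C. Campbell. Bayes point machines. JMLR, 2001.

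[10] P. Izmailov, D. Podoprikhin, T. Garipov, D. Vetrov, A. G. Wilson. Averaging weights leads to wider optima and better generalization. UAI, 2018.

[11] S. Jain, S. Addepalli, P. K. Sahu, P. Dey, R. V. Babu. DART: Diversify-Aggregate-Repeat Training improves generalization of neural networks. CVPR, 2023.

[12] A. Nitanda, R. Kikuchi, S. Maeda, D. Wu. Why is parameter averaging beneficial in SGD? An objective smoothing perspective. arXiv:2302.09376.

[13] D. Revuz, M. Yor. Continuous Martingales and Brownian Motion. Springer, 1999.

[14] H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. Hiroshima Math. J., 1979.

[15] M. Wortsman et al. Model soups: averaging weights of multiple fine-tuned models improves accuracy without increasing inference time. ICML, 2022.

[16] R. Zwanzig. Diffusion past an entropy barrier. J. Phys. Chem., 1992.

## Appendix A. Theoretical Results

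We first present two lemmas on a single round of length $\tau$ started at $\theta$. The first shows that a point near the boundary receives a large push. The second will show that the total push over many rounds is small. In these lemmas, and in Sections A.1 and A.5, the origin is the center of a ball of radius $r$ contained in $\mathcal K$.

Let $\psi(\alpha)=\mathbb E(|g|-\alpha)_+$, where $g$ is a standard normal variable. This function is convex and decreasing, and $\psi(\alpha)\ge\mathbb E|g|-\alpha\ge3/4-\alpha$. For $\alpha\ge0$, we also have

$$\psi(\alpha)\ge P(\alpha+1\le|g|\le\alpha+2)\ge\tfrac12e^{-(\alpha+2)^2/2}.$$

Therefore

$$\psi(\alpha)\le\delta\le\tfrac12\quad\Longrightarrow\quad \alpha\ge\max\Big\{\tfrac14,\ \sqrt{2\log\tfrac1{2\delta}}-2\Big\}. \tag{2}$$

**Lemma 1.** $\mathbb EL_\tau\ge\sqrt\tau\,\psi(\rho(\theta)/\sqrt\tau)$.

*Proof.* Choose a unit vector $e$ such that $\langle e,v-\theta\rangle\le\rho(\theta)$ for all $v\in\mathcal K$. Eq. 1 gives $L_\tau\ge L_t\ge\langle e,B_t\rangle-\rho(\theta)$ for every $t\le\tau$. By the reflection principle, $\sup_{t\le\tau}\langle e,B_t\rangle$ has the law of $\sqrt\tau|g|$. Since $L_\tau\ge0$, the claim follows. ∎

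**Lemma 2.** *Let $\eta\in(0,1)$. Let $\zeta$ be the exit time of $B$ from $(1-\eta)(\mathcal K\cap-\mathcal K)$, and put $p=P(\zeta<\tau)$. The mean $\theta'$ of $m$ independent branches satisfies*

$$\mathbb E|\theta'|^2\le|\theta|^2+d\tau\Big(p+\frac1m\Big)-2\eta r\,\mathbb EL_\tau .$$

*Proof.* Since $r\nu_t\in\mathcal K$, we have $\langle X_t,\nu_t\rangle\ge r$. Itô's formula gives

$$\mathbb E|X_\tau|^2\le|\theta|^2+d\tau-2r\,\mathbb EL_\tau. \tag{3}$$

Put $Y_t=X_t-B_{t\wedge\zeta}$, so that $dY_t=1_{t>\zeta}\,dB_t-\nu_t\,dL_t$. By convexity, $B_{t\wedge\zeta}+\eta r\nu_t\in\mathcal K$, and hence $\langle Y_t,\nu_t\rangle\ge\eta r$. Itô's formula now gives

$$\mathbb E|Y_\tau|^2\le|\theta|^2+d\tau p-2\eta r\,\mathbb EL_\tau. \tag{4}$$

Optional stopping gives $\mathbb EX_\tau=\mathbb EY_\tau$. By independence and Jensen's inequality,

$$\mathbb E|\theta'|^2=\Big(1-\frac1m\Big)|\mathbb EX_\tau|^2+\frac1m\mathbb E|X_\tau|^2\le\Big(1-\frac1m\Big)\mathbb E|Y_\tau|^2+\frac1m\mathbb E|X_\tau|^2. \tag{5}$$

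Substituting Eqs. 3 and 4 completes the proof. ∎

### A.1 Flatness attained by repeated aggregation

**Proof of Proposition 1.** The first inequality is the concavity of $\rho$. For the second, consider any $\eta\in(0,1)$ and any period with $\sqrt\tau\le(1-\eta)r/A$. We claim that $p\le1/m$.

- If $w^2=d$, we use that $\mathcal K\cap-\mathcal K$ contains the ball of radius $r$. Lévy's maximal inequality and Gaussian concentration give $p\le2P(|B_1|\ge A)\le2e^{-(A-\sqrt d)^2/2}\le1/m$.
- If $w^2=\log N$, this set is an intersection of at most $2N$ half-spaces, each containing that ball. The reflection principle gives $p\le2Ne^{-A^2/2}\le1/m$.

Apply Lemmas 1 and 2 conditionally in each round, and sum over the rounds. For $R\ge mD^2/(2d\tau)$, we get

$$2\eta r\sqrt\tau\sum_{i<R}\mathbb E\psi\Big(\frac{\rho(\theta_i)}{\sqrt\tau}\Big)\le D^2+\frac{2Rd\tau}m\le\frac{4Rd\tau}{m}.$$

Writing $\bar\rho=\frac1R\sum_{i<R}\mathbb E\rho(\theta_i)$, Jensen's inequality yields

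$$\psi(\bar\rho/\sqrt\tau)\le\delta:=\frac{2d\sqrt\tau}{\eta rm}. \tag{6}$$

Now take $\eta=1/2$ and the stated period. Then $1/\delta=\max\{2,mA/(2d)\}$. Put $\ell=\log(2+mw/d)$, and note that $\ell\le\log(3/\delta)$. Eq. 2 gives

$$\bar\rho\gtrsim\sqrt{\tau\ell}\gtrsim r\min\{m/d,\ \sqrt\ell/A\}.$$

Since $w^2\ge\log d\ge1$, we have $\log m\le w^2+\ell$. Thus $A^2\lesssim w^2+\ell$, and $\sqrt\ell/A\gtrsim\min\{1,\sqrt\ell/w\}$. ∎

**Proof of Corollary 1.1.** Count the length $L_0$ of the initial projection as part of the push. We have $\theta=X_0+L_0\nu$ for an outward normal $\nu$ at $X_0$, so $|X_0|^2\le|\theta|^2-2rL_0$. Since each branch's basin contains $\mathcal K$, Eqs. 3 and 4 hold for each branch. By independence and convexity,

$$\mathbb E|\theta'|^2\le\frac1m\sum_j\Big[\Big(1-\frac1m\Big)|\mathbb EX^j_\tau|^2+\frac1m\mathbb E|X^j_\tau|^2\Big].$$

Hence Lemma 2 holds with the push averaged over the branches.

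Lemma 1 holds for each branch with the signed distance to its own boundary, which is negative outside its basin. Let $\tilde\rho\le\rho$ be the minimum of these $J$ signed distances. The expected average push is at least $J^{-1}\sqrt\tau\,\psi(\tilde\rho/\sqrt\tau)\ge J^{-1}\sqrt\tau\,\psi(\rho/\sqrt\tau)$. Thus Eq. 6 holds with an extra factor $J$ on the right. Dividing $\sqrt\tau$ by $J$ restores the previous value of $\delta$, and divides the bound on $\bar\rho$ by $J$. ∎

### A.2 The hard basin

**Construction.** Put $n=d-2$. Let $\mathcal E\subset\mathbb R^n$ consist of the $2n$ signed coordinate vectors. If $N\ge4d$, add the $2^h$ vectors whose first $h$ entries are $\pm h^{-1/2}$ and whose other entries are zero, where $h=\min\{n,\lfloor\log_2(N-2d)\rfloor\}$. Define

$$\|y\|_{\mathcal E}=\max_{e\in\mathcal E}\langle e,y\rangle,\qquad \omega=\mathbb E\|g\|_{\mathcal E},\quad g\sim\mathcal N(0,I_n).$$

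We have $\|y\|_\infty\le\|y\|_{\mathcal E}\le|y|$ and $\sqrt{2/\pi}\le\omega\le\min\{\sqrt n,\sqrt{2\log N}\}$. The coordinate vectors give $\omega\gtrsim\sqrt{\log(2n)}$. The added vectors give $\omega\ge\sqrt{2h/\pi}$. Hence $\omega\asymp w$.

For $b,\epsilon\in(0,1]$, write a point of $\mathbb R^d$ as $(z,x,y)\in\mathbb R\times\mathbb R\times\mathbb R^n$, put $s=\epsilon z$, and let

$$\mathcal K=\{\,0\le s\le1,\quad |x|\le b+s,\quad \|y\|_{\mathcal E}\le2-s\,\},\qquad\theta_0=0 .$$

This polytope has at most $|\mathcal E|+4\le N$ facets. On it, $|x|\le2$ and $|y|^2\le4n$. The point $(1/(2\epsilon),0,0)$ shows that $r\ge1/3$, and clearly $r\le2$. Thus $\kappa\asymp1/\epsilon$ when $\epsilon\le1/d$. Moving in the $x$ direction shows that

$$\rho\le b+s. \tag{7}$$

Our goal is therefore to keep $\mathbb Es$ small.

**Dynamics.** An outward normal is a nonnegative combination of the normals of the active facets. These are among $(-\epsilon,\pm1,0)$, $(\epsilon,0,e)$ for $e\in\mathcal E$, and $(\pm1,0,0)$. Choosing the coefficients measurably, Eq. 1 becomes

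$$\begin{aligned}dx&=dB^x-\operatorname{sgn}(x)\,dU,\\ dy&=dB^y-\xi\,dW,\\ ds&=\epsilon\,dB^z+\epsilon^2(dU-dW)+dZ^0-dZ^1.\end{aligned}\tag{8}$$

The processes $U,W,Z^0,Z^1$ are continuous and nondecreasing, and $\xi$ lies in the convex hull of $\mathcal E$. They increase only when $|x|=b+s$, when $\langle\xi,y\rangle=2-s$, when $s=0$ and when $s=1$, respectively.

**Windows.** A *$k$-window* is a run of $k$ independent branches from a common point of $\mathcal K$, for a fixed time $t$ and under any schedule. Its *size* is $a=t/k$. Bars denote averages over the $k$ branches, and pushes are counted from the start of the window.

We call $b\in(0,1]$ *$k$-admissible* if either

$$\text{(i)}\ \ b\ge\frac{100k}{n},\qquad\text{or}\qquad\text{(ii)}\ \ b\ge\frac{100}{\omega^2}\ \text{ and }\ 2e^{-b^2\omega^2/200}\le\frac{bn}{100k}.$$

Each condition implies $b\ge100/n$. In particular, $b$ is then also $1$-admissible, and $n\ge100$.

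**Lemma 3.** *If $b$ is $k$-admissible, every $k$-window of size $a$ satisfies $\mathbb E(\bar W_t-\bar U_t)\ge na/10-n$.*

*Proof.* Adding an aggregation at time $t$ does not change the pushes. We may thus assume that the window consists of complete rounds, of lengths $\tau_i$. Put $\tau_*=25/\omega^2$, and let $t_*$ be the total length of the rounds with $\tau_i\ge\tau_*$.

*Thick walls, all rounds.* Aggregation does not change $\bar y$, and $\langle\bar y,\xi^j\rangle\le\|\bar y\|_{\mathcal E}\le2$. Itô's formula gives $4n\ge\mathbb E|\bar y_t|^2\ge nt/k-4\mathbb E\bar W_t$. Hence

$$\mathbb E\bar W_t\ge na/4-n. \tag{9}$$

*Thick walls, long rounds.* Consider an interval of length $\tau_*$ inside a round. The increment of $y$ has $\mathcal E$-norm at most $4$, while the increment of $B^y$ has expected $\mathcal E$-norm $\omega\sqrt{\tau_*}=5$. Since $\|\xi\|_{\mathcal E}\le1$, the expected increment of $W$ is at least $1$. A round with $\tau_i\ge\tau_*$ contains at least $\tau_i/(2\tau_*)$ disjoint intervals of this length. Therefore

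$$\mathbb E\bar W_t\ge\omega^2t_*/50. \tag{10}$$

*Thin walls.* We apply the argument of Lemma 2 to the coordinate $x$. Condition on the start of round $i$, where $x=x_0$, and measure $B^x$ and $U$ from that time. Let $\zeta$ be the first time that $|B^x|=b/2$. Then

$$p_i:=P(\zeta<\tau_i)\le\min\{1,\,2e^{-b^2/(8\tau_i)}\}.$$

Whenever $U$ increases, the process $Y=x-B^x_{\cdot\wedge\zeta}$ satisfies $\operatorname{sgn}(x)Y\ge b/2$. At the end of the round, Itô's formula therefore gives

$$\mathbb EY^2\le x_0^2+\tau_ip_i-b\,\mathbb EU,\qquad \mathbb Ex^2\le x_0^2+\tau_i-b\,\mathbb EU.$$

Combining these as in Eq. 5, and summing over the rounds, we get

$$b\,\mathbb E\bar U_t\le4+\frac tk+\sum_i\tau_ip_i .$$

Under (i), we bound the right side by $4+2t$. Under (ii), we use $p_i\le bn/(100k)$ when $\tau_i<\tau_*$, and $p_i\le1$ otherwise. In both cases,

$$\mathbb E\bar U_t\le\frac n{25}+\frac{na}{50}+\frac{\omega^2t_*}{100}.$$

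Subtracting this from the mean of Eqs. 9 and 10 gives $\mathbb E(\bar W_t-\bar U_t)\ge0.105\,na-0.54\,n$. ∎

We next turn this imbalance into a bound on a potential. Define

$$\lambda=\frac n{10},\qquad\gamma=\epsilon^2\lambda^2,\qquad f(s)=\cosh\big((\lambda s-1)_+\big),$$

$$G_a(v)=v+\gamma\big[a(1-v/2)+11v\big].$$

The function $f$ is convex, and $f'$ is Lipschitz on $[0,1]$. It satisfies $0\le\lambda(f-1)\le f'\le\lambda f$, and $f''\le\lambda^2f$ almost everywhere.

**Lemma 4.** *There is a universal constant $C_0$ with the following property. If $b$ is $k$-admissible and $\epsilon\le(kd)^{-C_0}$, then every $k$-window of size $a\le132$ started at $s=s_0$ satisfies*

$$\mathbb Ef(\bar s_t)\le G_a(f(s_0)).$$

*Proof.* We first show that $s$ hardly moves during the window. Put

$$\Gamma=\bar U_t+\bar W_t+\bar Z^0_t,\qquad\Delta=\max_j\sup_{u\le t}|s^j_u-s_0|.$$

The branch average of a convex function cannot increase at an aggregation. Apply Itô's formula to the branch average of $x^2+|y|^2+(1-s)^2$. By Eq. 8, the coefficients of $dU$, $dW$ and $dZ^0$ are each at most $-2b$, and that of $dZ^1$ is zero. Hence

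$$2b\Gamma\le4n+5+(n+2)t+M_t,$$

where $M$ is a continuous martingale with quadratic variation at most $4(4n+5)t$.

Next, apply Itô's formula to the branch average of $(s-s_0)^2$. Both $Z$ terms are nonpositive, so

$$\Delta^2\le k\epsilon\Big(t+2\Gamma+\sup_{u\le t}|M'_u|\Big),$$

where $M'$ is a continuous martingale with quadratic variation at most $4t$.

Recall that $t\le132k$ and $1/b\le n$. By the exponential martingale inequality, there are a number $1\le H\le(kd)^C$ and a random variable $S\ge1$ such that

$$P(S>1+u)\le4e^{-u^2/2}\ \ (u\ge0),\qquad\Gamma\le HS,\qquad\lambda\Delta\le\sqrt{\epsilon H}\,S. \tag{11}$$

The process $\bar s$ is continuous across aggregations, and has quadratic variation $\epsilon^2u/k$ at time $u$. Itô's formula applies to $f$ because $f'$ is absolutely continuous [13, Ch. VI]. Dropping the nonpositive $Z^1$ term, and writing $f_0=f(s_0)$, we get

$$\mathbb Ef(\bar s_t)-f_0\le\mathbb E\int_0^t\Big[\frac{\epsilon^2\lambda^2}{2k}f(\bar s)\,du+\epsilon^2f'(\bar s)\,d(\bar U-\bar W)+f'(\bar s)\,d\bar Z^0\Big].$$

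Throughout the window,

$$f(\bar s)\le f_0e^{\lambda\Delta},\qquad|f'(\bar s)-f'(s_0)|\le\lambda f_0(e^{\lambda\Delta}-1).$$

The $Z^0$ term contributes only when some branch has $s=0$ while $\bar s>1/\lambda$. This forces $2\lambda\Delta>1$. Using $\lambda\ge1$, we obtain

$$\mathbb Ef(\bar s_t)\le f_0+\frac{\gamma a}2f_0-\epsilon^2f'(s_0)\,\mathbb E(\bar W_t-\bar U_t)+\gamma f_0\,\mathbb E\mathcal R, \tag{12}$$

where

$$\mathcal R=(66+\Gamma)(e^{\lambda\Delta}-1)+\epsilon^{-2}\,\Gamma e^{\lambda\Delta}(2\lambda\Delta)^6.$$

If $\epsilon H\le1$, Eq. 11 gives $\mathcal R\lesssim(\epsilon^{1/2}H^{3/2}+\epsilon H^4)S^7e^S$. The expectation of $S^7e^S$ is bounded by a universal constant. Thus $\mathbb E\mathcal R\le1$ once $C_0$ is large enough.

Finally, Lemma 3 gives

$$f'(s_0)\,\mathbb E(\bar W_t-\bar U_t)\ge\lambda f'(s_0)(a-10)\ge\lambda^2\big[a(f_0-1)-10f_0\big].$$

Substituting this in Eq. 12 proves the lemma. ∎

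We enlarge $C_0$ if necessary so that $132\gamma\le1$. For $a\le132$, the map $G_a$ is then increasing. Since it is also affine, Lemma 4 applies to a random starting point with $f(s_0)$ replaced by any upper bound on its expectation.

Call a window *full* if $66\le a\le132$, and *partial* if $a<66$. We have $G_a(6)=6+\gamma(66-2a)$, and $G_a$ has slope at most $1$ for a full window. Therefore

$$G_a(6)\le6+66\gamma\ \text{ for partial windows},\qquad G_a(6+66\gamma)\le6\ \text{ for full windows}. \tag{13}$$

### A.3 The limit for every schedule

**Proof of Proposition 2.** Put $\ell'=\log(2+m\omega/n)$, and choose

$$b=200\min\Big\{\frac mn,\frac{\sqrt{\ell'}}{\omega}\Big\},\qquad\epsilon=(md)^{-C_0}.$$

Since $\omega\asymp w$, we have $\min\{1,b\}\asymp\Phi$. If $b>1$, the claim follows from $\rho\le r$, with a cube as the basin. So assume that $b\le1$.

If the first term attains the minimum, condition (i) holds with $k=m$. Otherwise, $b\omega^2=200\omega\sqrt{\ell'}\ge100$, and

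$$2e^{-b^2\omega^2/200}=2e^{-200\ell'}\le e^{-\ell'}\le\frac{n}{m\omega}\le\frac{bn}{100m},$$

so condition (ii) holds. Thus $b$ is both $m$-admissible and $1$-admissible.

Fix a schedule and a time $t$. By symmetry, $\mathbb Es^j_t=\mathbb E\bar s_t$ for every $j$. To bound this quantity, we may assume that the run ends with an aggregation at time $t$. We divide the run into windows as follows.

- Each round of length at least $66m$ is cut into intervals with lengths in $[66,132]$. For each branch, these are full $1$-windows.
- Each maximal sequence of consecutive shorter rounds is grouped from left to right. A group is closed as soon as its total length reaches $66m$. This gives full $m$-windows, followed by at most one partial $m$-window. Each of them starts from a common point and ends with an aggregation.

No two partial windows are adjacent. We track $v=\mathbb Ef(s^1)$ at the ends of the windows. Initially $v=1$. By convexity and symmetry, an aggregation cannot increase $v$.

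By Lemma 4, Eq. 13 and induction, $v\le6$ after every full window, and $v\le6+66\gamma\le7$ after every partial window. Hence $\mathbb Ef(\bar s_t)\le7$. Jensen's inequality gives

$$\mathbb Es^j_t\le\frac{1+\log14}{\lambda}\le\frac{40}n\le b .$$

This holds for every $j$ and $t$. Since $s$ is linear, it also holds for every output. Eq. 7 and $r\ge1/3$ now give $\mathbb E\rho(\hat\theta)\le2b\lesssim\Phi r$. ∎

### A.4 Impact of the number of aggregations

**Proof of Proposition 3.** Use the basin of Section A.2 with $N=2d$, $b=100/n$ and $\epsilon\le d^{-C_0}$. Then $b$ is $1$-admissible, and the basin does not depend on $m$.

Up to any time $t$, the aggregations divide the run into at most $R+1$ intervals. For each branch, such an interval is either one partial $1$-window or a union of full $1$-windows. For $v\ge6$, we have $G_a(v)\le v$ in a full window, and $G_a(v)\le(1+11\gamma)v$ in a partial one. Aggregations cannot increase $\mathbb Ef(s^j)$. Lemma 4 therefore gives

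$$\mathbb Ef(s^j_t)\le6e^{11\gamma(R+1)}.$$

By Jensen's inequality,

$$\mathbb Es^j_t\le\frac{1+\log12+11\gamma(R+1)}{\lambda}\le\frac{40}n+2n\epsilon^2(R+1).$$

The same bound holds for every output. The claim follows from Eq. 7, since $r\ge1/3$, $\epsilon\asymp1/\kappa$ and $\epsilon\le1/d$. ∎

### A.5 Mirrored branches

**Proof of Proposition 4.** Let $X^\pm$ be driven by $\pm B$. The set in Lemma 2 is symmetric, so both branches have the same stopping time $\zeta$. Put $Y^\pm_t=X^\pm_t\mp B_{t\wedge\zeta}$. Then

$$\theta'=\tfrac12(X^+_\tau+X^-_\tau)=\tfrac12(Y^+_\tau+Y^-_\tau).$$

Convexity and Eq. 4 give the conclusion of Lemma 2 without the term $1/m$. Lemma 1 concerns a single branch, and is unchanged. Hence the proof of Proposition 1, including Eq. 6, applies for every value of the parameter $m$.

For the second claim, take $N=\infty$, $\sqrt\tau=(1-\eta)r/A$ and $R\ge mD^2/(2d\tau)$. Then $\delta\le2d/(\eta m)$ in Eq. 6. For $m\ge4d/\eta$, Eq. 2 gives

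$$\frac{\bar\rho}{r}\ge(1-\eta)\,\frac{\sqrt{2\log(\eta m/(4d))}-2}{\sqrt{2d}+\sqrt{2\log(2m)}} .$$

The right side tends to $1-\eta$ as $m\to\infty$. It therefore exceeds $1-2\eta$ for some $m$ that depends only on $\eta$ and $d$. ∎
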